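# The optimal rate of convergence to Nash equilibrium under bandit feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast players who see only their own noisy rewards can bring their mixed strategies to a Nash equilibrium of an unknown finite game. We give one learning rule that converges almost surely, in every game with at most $N$ players, at rate $t^{-1/(2N+1)}$ up to logarithms. For $N\ge3$, this exponent is optimal when each player's reward is sampled in a match of its own. When all rewards come from one shared play, we show that no exponent above $1/(2N-2)$ is possible. If actions are observed, the optimal exponent is $1/3$ for every $N\ge3$. The main obstacle is that equilibria do not depend smoothly on payoffs. We overcome it by extending the leveling transform of Boone (2025) from Markov decision processes to games.

## 1 Introduction

A few players meet round after round in a finite game $G$ that none of them has been shown. Each draws an action from a mixed strategy and collects a noisy reward. Nobody sees the actions or the rewards of the others. We measure their progress by the **distance to equilibrium**

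$$d(\sigma(t);G):=\min_{x\in \mathrm{NE}(G)}\|\sigma(t)-x\|, \tag{1}$$

where $\mathrm{NE}(G)$ is the set of Nash equilibria and $\sigma(t)$ is the mixed profile used at round $t$, exploration included. The closer the players stay to an equilibrium, the less they learn about where it is.

We look for guarantees that are **almost sure**, **game dependent** and about the **last iterate**: the game is fixed, and (1) should vanish as fast as possible. Uncoupled learning of equilibria was studied by Hart and Mas-Colell (2003, 2006). For players who see only their own payoffs, Foster and Young (2006) treat two-player games, Germano and Lugosi (2007) prove almost sure convergence in generic games, and Babichenko (2012) reaches approximate equilibria with finite memory. Yongacoglu et al. (2024) show that the paths followed by such trial-and-error rules exist in every game. None of these works gives a polynomial rate for (1). Rates are known for two-player zero-sum games (Cai et al., 2023; Fiegel et al., 2025), where they bound the exploitability uniformly over games. For general games with three players or more, we know of no earlier bound, upper or lower, on the best exponent $c$ such that $d(\sigma(t);G)=O(t^{-c})$.

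We obtain the following exponents for $N\ge3$ players. The protocols are defined in Section 2.

| Feedback | Optimal exponent |
|---|---|
| Bandit, worst case over protocols | $1/(2N+1)$ |
| Bandit, separate matches | $1/(2N+1)$ |
| Bandit, shared play | between $1/(2N+1)$ and $1/(2N-2)$ |
| Observed actions | $1/3$ |

For shared play we do not close the gap, although both ends are equivalent to $1/(2N)$ as $N$ grows.

The upper bounds rest on an idea of Boone (2025). To estimate a regret lower bound that is discontinuous in the model, Boone *levels* the empirical model: near-ties are made exact, at a threshold that vanishes but dominates the noise. We level a game in the same spirit, restoring every algebraic degeneracy that the noise has broken. An equilibrium can then be estimated as accurately as the payoffs.

## 2 Preliminaries

**General notations.** We write $[k]:=\{1,\dots,k\}$ and $\mathrm{clip}(z):=\min(1,\max(0,z))$, and $e_a$ is the point mass at $a$. Mixed profiles are compared with $\|x-x'\|:=\max_i\|x_i-x_i'\|_1$, and payoff tables with the supremum norm. In almost sure statements, $O(\cdot)$ may hide a constant that depends on the game and on the realization. A set is **semialgebraic** if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is.

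### 2.1 Games and influence

A **game** $G$ has $n\le N$ players, action sets $[K_i]$, and payoffs $u_i:\prod_l[K_l]\to[0,1]$, extended multilinearly to mixed profiles. Its **format** is $(K_1,\dots,K_n)$. The games of a given format form a cube.

**Definition 1 (Influence).** Player $l\neq i$ **influences** $i$ if $u_i$ differs on two action profiles that differ only in coordinate $l$. The **ancestors** of $i$ are $i$ itself and all players from whom a path of influences leads to $i$.

The payoffs of the ancestors of $i$ ignore all other players. These ancestors therefore play a game of their own, denoted $G^i$.

### 2.2 Learning rules and feedback

Each player has an independent private seed $U_i$, uniform on $[0,1]$. A **learning rule** computes $\sigma_i(t)$ measurably from $N$, $K_i$, $U_i$, and the player's own past actions $A_i(\cdot)$ and rewards $R_i(\cdot)$. Let $\mathcal F_t$ be generated by all seeds and by everything that happens before round $t$.

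**Assumption 1 (Bandit feedback).** Given $\mathcal F_t$, the action $A_i(t)$ has law $\sigma_i(t)$. Rewards lie in $[0,1]$, and
$$\mathbb E[R_i(t)\mid\mathcal F_t,A_i(t)]=u_i(A_i(t),\sigma_{-i}(t)).$$

Two protocols satisfy this assumption. In both, actions are drawn independently.

1. **Shared play.** Given the past and the joint action $A(t)$, the reward $R_i(t)$ has mean $u_i(A(t))$.
2. **Separate matches.** Player $i$ is rewarded against a fresh draw from $\sigma_{-i}(t)$ that nobody observes. This happens when every learner collects its own episodes against the current policies of the others.

For comparison, **observed actions** means shared play in which all players also know the format and their index, and see $A(t)$. Rewards stay private.

Our upper bounds allow any reward laws on $[0,1]$. Unless stated otherwise, our lower bounds use Bernoulli rewards that are independent given the drawn actions.

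**Definition 2 (Optimal exponent).** The **optimal exponent** is the supremum of those $c$ for which some rule, used by all players, gives $d(\sigma(t);G)=O(t^{-c})$ almost surely in every game with at most $N$ players.

## 3 Lower bounds on the distance to equilibrium

In both results below, the players may use different rules and may know the family of games. The proofs are in Appendix A.

**Theorem 1 (Cost of estimation).** *Let $N\ge3$. There is a family $(G_\theta)_{\theta\in(0,1)}$ of $N$-player games such that, whatever the rules, for Lebesgue-almost every $\theta$,*
$$\limsup_{t\to\infty}\ t^{1/\kappa}\,d(\sigma(t);G_\theta)>0\quad\text{almost surely}.$$
*Here $\kappa=2N+1$ under separate matches, and $\kappa=3$ under observed actions. This holds even if the players pool their observations.*

The equilibria of $G_\theta$ reveal $\theta$. Within distance $\gamma$ of them, moving $\theta$ by $\gamma$ changes a mean reward by $O(\gamma^N)$, and only for actions played with probability $O(\gamma)$. Noticing the change takes about $\gamma^{-(2N+1)}$ rounds.

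Under shared play this argument fails, because players might tell each other which actions they drew. There we use a different obstruction: one player can barely hear the others.

**Theorem 2 (Cost of communication).** *Let $N\ge3$. There is a family $(G'_\theta)_{\theta\in(0,1)}$ of $N$-player games such that, under shared play and whatever the rules, for all but countably many $\theta$,*
$$\sum_t d(\sigma(t);G'_\theta)^{2N-2}=\infty\quad\text{almost surely}.$$
*If rewards are noiseless, the same holds with $N-1$ in place of $2N-2$.*

## 4 A framework for learning near a fixed profile: PFL

Our rule is called PFL, for **P**robe, **F**lood, **L**evel. It works in epochs $k=1,2,\dots$ During epoch $k$, player $i$ holds a fixed **base** strategy $x_i$ and perturbs it with amplitude at most $\gamma\equiv\gamma_k:=2^{-k}$. An epoch has three components:

1. **Probing** estimates the payoffs of pure profiles without leaving the neighborhood of the base.
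2. **Flooding** passes these estimates along the influences.
3. **Leveling** turns the estimated game into the next base (Section 5).

### 4.1 Probing a pure profile by extrapolation

In a **probe**, each player $i$ picks a target action $b_i$. For $j=1,\dots,N$, set $s_j:=j\gamma/N$. Every player then plays
$$y_i^j:=(1-s_j)x_i+s_je_{b_i}\qquad\text{for}\qquad L_k:=3k(N/\gamma)^{2N+1}\ \text{rounds}.$$
Let $\hat\mu_i^j$ be the average of $R_i(t)\mathbf 1\{A_i(t)=b_i\}/y_i^j(b_i)$ over these rounds. The **output** of the probe for player $i$ is
$$\sum_{j=1}^N\lambda_j\hat\mu_i^j,\qquad \lambda_j:=\prod_{r\ne j}\frac{1-s_r}{s_j-s_r}. \tag{2}$$

**Lemma 3.** *Conditionally on the past at the start of a probe of epoch $k$, the output of player $i$ is within $\gamma$ of $u_i(b)$ with probability at least $1-2Ne^{-k}$.*

### 4.2 Flooding bits along the influences

Signaling through actions is a known device (Hart and Mansour, 2010; Boursier and Perchet, 2019). Our channel imitates the beeping networks of Cornejo and Kuhn (2010).

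Let $m\equiv m_k$ be the largest integer with $m^m\le k$. Player $i$ takes the **name** $\lceil mU_i\rceil$. A **sweep** consists of one probe for each word $w\in[m]^m$, in a fixed order. During a sweep, each player is either silent or beeping:

- a **silent** player $i$ with name $p$ targets $\min(w_p,K_i)$;
- a **beeping** player targets action $1$ for every word.

The epoch starts with a sweep in which everybody is silent. Its outputs form each player's **reference table**. In a later sweep, a silent player **hears** if one of its outputs differs from the corresponding reference entry by more than $2\gamma$.

A **flood** consists of $N-1$ sweeps. Some players, the sources, are active at the start. Active players beep, and a silent player who hears becomes active. At the end, each player records $1$ if it is active and $0$ otherwise.

## 5 Recovering an equilibrium from noisy payoffs

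Flooding gives player $i$ an estimate of $G^i$. Different players may thus hold estimates of different games, and they must still choose parts of the same equilibrium.

### 5.1 A selection that all players agree on

Fix an order of the players. Process the strongly connected components of the influence graph from upstream to downstream. For each component, freeze the strategies already chosen upstream and take the lexicographically smallest Nash equilibrium of the resulting game. Call the final profile $f(G)$.

**Proposition 4.** *We have $f(G)\in\mathrm{NE}(G)$. Moreover $f_i(G)=f_i(G^i)$ when $G^i$ inherits the order of $G$. On each format, $f$ is semialgebraic.*

### 5.2 Difficulties due to degenerate games

Applying $f$ to the estimated game does not work. Already with one player and two tied actions, the noise decides which action is selected, and the choice never settles.

Even a continuous dependence on the payoffs can be far too weak. In the games of Appendix A, an equilibrium probability $\xi$ solves $(\xi-\theta)^q=0$. An error of order $\eta$ in the payoffs can then move it by $\eta^{1/q}$. With more actions, such exponents become arbitrarily small even for three players (Etessami and Yannakakis, 2010).

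In both examples, the noise has broken an exact relation between the payoffs. We therefore adopt the principle behind Boone's transform: *a degeneracy that the data cannot rule out is taken to be exact.*

### 5.3 The leveling transform

**Lemma 5.** *Let $g$ be a semialgebraic map on a nonempty compact semialgebraic set $Z_0$. There are closed sets $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_r=\emptyset$ such that, for every $u\in Z_j\setminus Z_{j+1}$, the restriction of $g$ to $Z_j$ is Lipschitz near $u$.*

We fix such a chain for each map that we use. The deeper sets hold the more degenerate games.

**Definition 3 (Leveling transform).** Suppose that $\mathrm{dist}(\hat u,Z_0)\le\eta$, and let $j$ be the largest index with $\mathrm{dist}(\hat u,Z_j)\le\eta$. The **$\eta$-leveled** point $\mathrm{Lev}_\eta(\hat u)$ is the point of $Z_j$ nearest to $\hat u$, with ties broken lexicographically.

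**Proposition 6 (Leveling is Lipschitz).** *For every $u\in Z_0$ there are $C(u),\eta_0(u)>0$ such that*
$$\|\hat u-u\|_\infty\le\eta\le\eta_0(u)\quad\Longrightarrow\quad\|g(\mathrm{Lev}_\eta(\hat u))-g(u)\|\le C(u)\,\eta.$$

The proofs for this section are in Appendix B. Besides Boone's transform, Proposition 6 is related to Hodges' superefficient estimator (Le Cam, 1953). It also echoes Kahan's (1972) observation that a multiple root is well conditioned under perturbations that preserve its multiplicity.

## 6 PFL, a rule with optimal exponent

### 6.1 The complete rule

**Algorithm 1 (PFL, for player $i$).** Start from the uniform base. In epoch $k=1,2,\dots$:

1. Run a silent sweep and store the reference table.
2. Form a message of $m+km^m$ bits. For $r\le m$, bit $r$ is $\mathbf 1\{r\le K_i\}$. The remaining bits list the reference entries, each rounded to the nearest element of $\{0,\gamma,\dots,1-\gamma\}$.
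3. For each name $p\in[m]$ and each position in a message, run one flood. Be a source if your name is $p$ and your message has a $1$ at that position. The recorded bits form the decoded message of $p$.
4. Let $\hat K_p$ be the number of ones among the first $m$ decoded bits of $p$, and let $B:=\{p:\hat K_p\ge1\}$.
5. Build a game $\hat G$ with players $B$ in increasing order and action sets $[\hat K_p]$. The payoff of $p$ at $a$ is its decoded entry at the word that equals $a$ on $B$ and $1$ elsewhere.
6. If your name $p$ satisfies $\hat K_p=K_i$, replace $x_i$ by component $p$ of $f(\mathrm{Lev}_{2\gamma}(\hat G))$. Otherwise keep $x_i$.

The leveling in step 6 uses the chain of $f$ on the cube of the format of $\hat G$. The schedule depends only on $N$, so the players stay synchronized whatever they decode.

### 6.2 The guarantees

**Theorem 7 (Bandit feedback).** *Under Assumption 1, in every game with at most $N$ players who all use PFL, there is almost surely an equilibrium $x^*$ such that*
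$$\|\sigma(t)-x^*\|=O\Big(\big(\log^5(t)/t\big)^{1/(2N+1)}\Big).$$

**Theorem 8 (Observed actions).** *With observed actions, there is a rule such that, in every game, there is almost surely an equilibrium $x^*$ with*
$$\|\sigma(t)-x^*\|=O\big((\log(t)/t)^{1/3}\big).$$

These are proved in Appendices C and D. Together with Theorems 1 and 2, they give the table of the introduction.

## 7 Open directions

**Shared play.** The exact exponent under shared play remains open, within $[1/(2N+1),\,1/(2N-2)]$. Our lower bounds also say nothing about two players.

**Other measures of progress.** Exploitability is Lipschitz in the profile, so Theorems 7 and 8 bound it as well. The lower bounds do not transfer, and exploitability may vanish faster than the distance.

**Practical rules.** PFL shows what the feedback permits. It is not computationally efficient, its constants are not uniform over games, and it requires every player to follow it. Whether simple dynamics attain the same exponents is unknown to us.

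## Appendix A. Proofs of the lower bounds

**Outline.** Section A.1 gives a way to program equilibria. Section A.2 builds $G_\theta$, Section A.3 proves Theorem 1, and Section A.4 proves Theorem 2.

### A.1 Games made of bits

The construction follows the arithmetic gadgets of Bubelis (1979) and Daskalakis et al. (2009).

Take finitely many bits, each owned by a player. An action of a player assigns values to its bits. Each bit $v$ has an **incentive** $g_v$. This is a polynomial in the bits of the players who do not own $v$, and each of its monomials contains at most one bit per player. Set
$$u_i(a):=\tfrac12+c_0\sum_{v\text{ owned by }i}a_v\,g_v(a).$$
The constant $c_0\in(0,1]$ does not depend on $\theta$, and is small enough for all payoffs to lie in $[\frac14,\frac34]$.

In a mixed profile, we also write $v$ for the probability that bit $v$ equals $1$. Players randomize independently, so the expectation of $g_v$ is $g_v$ evaluated at these probabilities. A profile is therefore an equilibrium if and only if every bit satisfies
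$$g_v>0\Rightarrow v=1\qquad\text{and}\qquad g_v<0\Rightarrow v=0.$$

To **assign** $v\leftarrow P$, add a helper bit $w$, and set $g_w:=P-v$ and $g_v:=w-\frac12$. The owner of $w$ must own neither $v$ nor any bit of $P$. In every equilibrium, $v=\mathrm{clip}(P)$. Indeed, if $v<\mathrm{clip}(P)$ then $g_w>0$, so $w=1$ and $v=1$, a contradiction. If $v>\mathrm{clip}(P)$ then $g_w<0$, so $w=0$ and $v=0$, again a contradiction.

### A.2 The games $G_\theta$

Let $q$ be the odd element of $\{N,N+1\}$. Apart from helpers, the bits are as follows:

- player $1$ owns $\xi\equiv y_1$, the bits $y_2,\dots,y_q$, and $v_+,v_-$;
- each player $l\in\{2,\dots,N-1\}$ owns $\xi_l$;
- player $N$ owns $z_+$ and $z_-$.

Assign $\xi_l\leftarrow\xi$ and $y_{j+1}\leftarrow y_j\xi_2$, with helpers owned by player $N$. Assign $v_\pm\leftarrow z_\pm$, with helpers owned by player $2$. The remaining incentives are
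$$g_\xi:=z_--z_+,\qquad g_{z_\pm}:=\pm\Phi_\theta-v_\pm,\qquad \Phi_\theta:=y_q-q\int_0^\theta \ell_s\prod_{l=2}^{N-1}(\xi_l-s)\,ds,$$
where $\ell_s:=y_1-s$ if $q=N$, and $\ell_s:=y_2-2sy_1+s^2$ if $q=N+1$.

**Lemma A.1.** *Every equilibrium of $G_\theta$ has $\xi=\xi_l=\theta$, $y_j=\theta^j$ and $z_\pm=0$.*

*Proof.* The assignments give $\xi_l=\xi$, $y_j=\xi^j$ and $v_\pm=z_\pm$. Hence
$$\Phi_\theta=\xi^q-q\int_0^\theta(\xi-s)^{q-1}ds=(\xi-\theta)^q.$$
If $z_+>0$, then $g_{z_+}\ge0$, so $\Phi_\theta\ge z_+>0$. If $z_+=0$, then $g_{z_+}\le0$, so $\Phi_\theta\le0$. Since $q$ is odd, $z_+>0$ if and only if $\xi>\theta$. Likewise, $z_->0$ if and only if $\xi<\theta$.

If $\xi>\theta$, then $g_\xi<0$ and $\xi=0$. If $\xi<\theta$, then $g_\xi>0$ and $\xi=1$. Both are impossible. ∎

**Lemma A.2.** *Fix a profile $\sigma$, and put $d:=d(\sigma;G_\theta)$ and $h:=|\theta-\theta'|$. Let $P$ and $P'$ be the laws of the pooled observations of one round played at $\sigma$, in $G_\theta$ and $G_{\theta'}$. With $\kappa$ as in Theorem 1 and a constant $C$ depending only on $N$,*
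$$\mathrm{KL}(P\|P')\le Ch^2(d+h)^{\kappa-2}.$$

*Proof.* The parameter affects only the reward of player $N$, and only when that player sets $z_+$ or $z_-$ to $1$. By Lemma A.1, this has probability at most $2d$. The mean reward then changes by at most $|\Phi_\theta-\Phi_{\theta'}|$. The divergence between Bernoulli laws with means $\mu,\mu'\in[\frac14,\frac34]$ is at most $\frac{16}3(\mu-\mu')^2$.

With observed actions, $\Phi$ is evaluated at the realized joint action, where $|\Phi_\theta-\Phi_{\theta'}|\le2qh$. This gives the bound $Ch^2d$.

Under separate matches, $\Phi$ is evaluated at $\sigma$. For $s$ between $\theta$ and $\theta'$, Lemma A.1 gives $|\xi_l-s|\le d+h$ and $|\ell_s|\le3(d+h)$. So $|\Phi_\theta-\Phi_{\theta'}|\le3qh(d+h)^{N-1}$, which gives the bound $Ch^2d(d+h)^{2N-2}$. ∎

### A.3 Proof of Theorem 1

We adapt the classical argument that superefficiency is confined to null sets (Le Cam, 1953). Write $d_t(\theta):=d(\sigma(t);G_\theta)$, and let
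$$\alpha:=\int_0^1\mathbb P_\theta\big(t^{1/\kappa}d_t(\theta)\to0\big)\,d\theta.$$
We must show that $\alpha=0$. Fix an integer $J\ge1$ and $\epsilon>0$. By monotone convergence, there is $T_0$ with
$$\int_0^1\mathbb P_\theta\big(\forall t\ge T_0,\ d_t(\theta)\le\epsilon t^{-1/\kappa}\big)\,d\theta\ge\alpha/2 .$$
For $T\ge T_0$, put $h:=3\epsilon T^{-1/\kappa}$ and
$$E_\theta:=\{d_t(\theta)\le\epsilon t^{-1/\kappa}\text{ for all }T_0\le t\le T\}.$$

**STEP 1.** *If $|\theta-\theta'|\le Jh$, then $\mathbb P_{\theta'}(E_\theta)\ge\mathbb P_\theta(E_\theta)-\rho$, where $\rho^2:=C'\big(T_0(Jh)^2+(J\epsilon)^\kappa\big)$ and $C'$ depends only on $N$.*

Stop just before the first round $t\ge T_0$ with $d_t(\theta)>\epsilon t^{-1/\kappa}$, or just before round $T$ if that comes first. This is a valid stopping rule, because $\sigma(t)$ is determined by the seeds and the earlier observations. The stopped data determine $E_\theta$. Their laws under $\theta$ and $\theta'$ satisfy
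$$\begin{aligned}\mathrm{KL}&\overset{(\dagger)}\le C(Jh)^2\Big(3^{\kappa-2}T_0+\sum_{t\le T}(\epsilon t^{-1/\kappa}+Jh)^{\kappa-2}\Big)\\&\overset{(\ddagger)}\le C(Jh)^2\Big(3^{\kappa-2}T_0+(4J\epsilon)^{\kappa-2}\,\tfrac\kappa2\,T^{2/\kappa}\Big)\le\rho^2,\end{aligned}$$
where $(\dagger)$ is the chain rule with Lemma A.2, and $(\ddagger)$ uses $Jh\le3J\epsilon t^{-1/\kappa}$ and $\sum_{t\le T}t^{-1+2/\kappa}\le\frac\kappa2T^{2/\kappa}$. Pinsker's inequality gives the claim.

**STEP 2.** *We have $\alpha=0$.*

On $E_\theta$, Lemma A.1 gives $|\xi(T)-\theta|\le h/3$. So the events $E_{\theta+jh}$, for $0\le j<J$, are disjoint. For $\theta\in(0,1-Jh)$, Step 1 yields
$$1\ge\sum_{j<J}\mathbb P_\theta(E_{\theta+jh})\ge\sum_{j<J}\mathbb P_{\theta+jh}(E_{\theta+jh})-J\rho .$$
Integrating over $\theta$ gives $1\ge J(\alpha/2-Jh-\rho)$. Let $T\to\infty$ and then $\epsilon\to0$, to obtain $\alpha\le2/J$. Since $J$ is arbitrary, $\alpha=0$. ∎

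### A.4 Proof of Theorem 2

In $G'_\theta$, player $1$ owns a single bit $\xi$. Each player $l\ge2$ owns two bits, assigned by $v^l_\pm\leftarrow\pm(\xi-\theta)$. Their helpers are owned by the next player in the cycle $2,3,\dots,N,2$. Finally,
$$g_\xi:=\prod_{l\ge2}v^l_--\prod_{l\ge2}v^l_+ .$$
In an equilibrium, $\xi>\theta$ would give $g_\xi<0$ and $\xi=0$, while $\xi<\theta$ would give $\xi=1$. So every equilibrium has $\xi=\theta$ and all $v^l_\pm=0$.

Write $d_t:=d(\sigma(t);G'_\theta)$ and $E_\theta:=\{\xi(t)\to\theta\}$. The events $E_\theta$ are disjoint, and they depend only on the seed and history of player $1$. If either series in the theorem converges, then $d_t\to0$ and $E_\theta$ holds.

**Bernoulli rewards.** We use an absolute continuity argument in the manner of Kakutani (1948). Given $\mathcal F_t$ and $A_1(t)$, the reward $R_1(t)$ has mean $\frac12+\delta_t$, where $|\delta_t|\le\min(\frac14,d_t^{N-1})$.

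Define a law $\mathbb Q_\theta$ round by round. Draw $A_1(t)$ from $\sigma_1(t)$, draw $R_1(t)$ as a fair coin, and draw everything else from its $\mathbb P_\theta$-conditional law given $\mathcal F_t$, $A_1(t)$ and $R_1(t)$. Under $\mathbb Q_\theta$, the law of the seed and history of player $1$ does not depend on $\theta$. Hence $\mathbb Q_\theta(E_\theta)=0$ for all but countably many $\theta$. Fix such a $\theta$.

After $T$ rounds, the density of $\mathbb P_\theta$ with respect to $\mathbb Q_\theta$ is
$$\Lambda_T=\prod_{t\le T}(1+\chi_t),\qquad \chi_t:=2\delta_t(2R_1(t)-1).$$
Under $\mathbb P_\theta$, given $\mathcal F_t$ and $A_1(t)$, both the mean and the second moment of $\chi_t$ equal $4\delta_t^2$. The martingale $\sum_t(\chi_t-4\delta_t^2)$ therefore converges almost surely on $\{\sum_t\delta_t^2<\infty\}$. Since $\log\Lambda_T\le\sum_{t\le T}\chi_t$, we get $\sup_T\Lambda_T<\infty$ almost surely on that event.

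For every $M$ and every event $E$,
$$\mathbb P_\theta\big(E\cap\{\sup_T\Lambda_T\le M\}\big)\le M\,\mathbb Q_\theta(E).$$
This is clear when $E$ depends on finitely many rounds, and it extends by the monotone class theorem. Taking $E=E_\theta$ and $M\to\infty$ shows that $E_\theta\cap\{\sum_t\delta_t^2<\infty\}$ is $\mathbb P_\theta$-null. This event contains $\{\sum_td_t^{2N-2}<\infty\}$.

**Noiseless rewards.** Now $R_1(t)\in\{\frac12,\frac12\pm c_0\}$, and $\mathbb P_\theta(R_1(t)\ne\frac12\mid\mathcal F_t)\le2d_t^{N-1}$. By the conditional Borel–Cantelli lemma, on $\{\sum_td_t^{N-1}<\infty\}$ the rewards of player $1$ are almost surely equal to $\frac12$ from some round on.

There are countably many such reward sequences $r$. Let $\mathbb Q_r$ be the law of the seed and history of player $1$ when it is fed $r$. The probability of a finite history is a product of action probabilities and reward probabilities, and the latter are at most one. It follows that
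$$\mathbb P_\theta(E_\theta\cap\{R_1=r\})\le\mathbb Q_r(E_\theta).$$
For all but countably many $\theta$, the right-hand side vanishes for every $r$. ∎

## Appendix B. Selection and leveling

We use three facts about semialgebraic sets (van den Dries, 1998, Chapters 2, 4 and 7).

- **(F1)** A set defined by a first-order formula over the ordered field of the reals is semialgebraic.
- **(F2)** A nonempty semialgebraic set $X$ satisfies $\dim(\overline X\setminus X)<\dim X=\dim\overline X$.
- **(F3)** The domain of a semialgebraic map has a finite partition into semialgebraic pieces, on each of which the map is the restriction of a $C^1$ map defined on an open set.

*Proof of Proposition 4.* Each component has a nonempty compact set of equilibria, so $f$ is well defined. Every player best responds to its own component and to the players upstream. Its payoff ignores everybody else, so $f(G)$ is an equilibrium.

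The influence graph of $G^i$ is the subgraph induced on the ancestors of $i$, and its components are components of $G$. By induction from upstream, the same choices are made in both games.

Finally, a format has finitely many possible influence graphs. For each of them, the statement "$G$ has this graph and $x=f(G)$" is a first-order formula. We conclude by (F1). ∎

*Proof of Lemma 5.* Suppose that $Z_j$ is nonempty, closed and semialgebraic, of dimension $e$. Partition it by (F3). Let $Z_{j+1}$ be the union of the following sets:

- the closures of the pieces of dimension less than $e$;
- the closures of the sets $\overline X\setminus X$, for the pieces $X$ of dimension $e$.

This is a closed semialgebraic subset of $Z_j$. By (F2), its dimension is less than $e$, so the chain ends with the empty set.

A point $u\in Z_j\setminus Z_{j+1}$ lies in a piece $X$ of dimension $e$, and in the closure of no other piece. Near $u$, the set $Z_j$ thus coincides with $X$, and $g$ is the restriction of a $C^1$ map. ∎

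*Proof of Proposition 6.* Let $u\in Z_j\setminus Z_{j+1}$. Choose $\eta_0$ such that $2\eta_0<\mathrm{dist}(u,Z_{j+1})$, and such that $g$ is Lipschitz on the points of $Z_j$ within $2\eta_0$ of $u$.

If $\|\hat u-u\|_\infty\le\eta\le\eta_0$, then $\mathrm{dist}(\hat u,Z_j)\le\eta<\mathrm{dist}(\hat u,Z_{j+1})$. So $\mathrm{Lev}_\eta(\hat u)$ lies in $Z_j$, within $\eta$ of $\hat u$ and hence within $2\eta$ of $u$. The Lipschitz bound concludes. ∎

## Appendix C. Analysis of PFL

### C.1 Accuracy of the probes

Freedman's (1975) inequality concerns martingale differences that are bounded by $b$ in absolute value and whose conditional variances sum to at most $V$. Their sum exceeds $\lambda$ in absolute value with probability at most $2\exp(-\lambda^2/(2V+2b\lambda/3))$.

Suppose that $X_1,\dots,X_L\in[0,b]$, with $b\ge1$, all have conditional mean $\mu\in[0,1]$. Each conditional variance is then at most $b$. For $\epsilon\le1$, we obtain
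$$\mathbb P\Big(\Big|\tfrac1L\textstyle\sum_tX_t-\mu\Big|>\epsilon\Big)\le2\exp\big(-L\epsilon^2/(3b)\big). \tag{3}$$

*Proof of Lemma 3.* The function
$$\varphi(s):=u_i\Big(b_i,\big((1-s)x_l+se_{b_l}\big)_{l\ne i}\Big)$$
is a polynomial of degree at most $N-1$. By Lagrange interpolation, the payoff at the target profile is $\varphi(1)=\sum_j\lambda_j\varphi(s_j)$.

By Assumption 1, the terms averaged in $\hat\mu_i^j$ have conditional mean $\varphi(s_j)$. They lie in $[0,N/\gamma]$, because $y_i^j(b_i)\ge\gamma/N$. By (3) and the choice of $L_k$, we have $|\hat\mu_i^j-\varphi(s_j)|\le(\gamma/N)^N$ except with probability $2e^{-k}$.

The nodes $s_j$ lie in $[0,1]$ and are at least $\gamma/N$ apart, so $|\lambda_j|\le(N/\gamma)^{N-1}$. When all $N$ averages are accurate, the error of (2) is at most $N(N/\gamma)^{N-1}(\gamma/N)^N=\gamma$. ∎

### C.2 Proof of Theorem 7

Order the players by their seeds, and let $x^*:=f(G)$ for this order. Let $\Delta>0$ be the smallest nonzero difference between two payoffs of the same player, with $\Delta:=1$ if there is none.

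**STEP 1.** *Almost surely, every late enough epoch is good, in the following sense:*

- *every output of every probe is within $\gamma$ of the payoff at its target profile;*
- *the names are distinct and ordered like the seeds;*
- *$m\ge\max_iK_i$ and $4\gamma<\Delta$.*

Since $m\le m^m\le k$, the number of probes in epoch $k$ is
$$m^m\big(1+(N-1)\,m\,(m+km^m)\big)=O(k^4).$$
Lemma 3 holds whatever the bases and targets are. So the first property fails with probability $O(k^4e^{-k})$, and the Borel–Cantelli lemma applies. The other properties hold eventually, because the seeds are distinct, $m_k\to\infty$ and $\gamma_k\to0$.

**STEP 2.** *In a good epoch, a silent player hears if and only if a beeping player influences it.*

Let $i$ be silent, and let $a^\circ$ be the profile $a$ with the actions of the beeping players replaced by $1$. As the words range over $[m]^m$, the targets of the reference sweep range over all profiles $a$. For each of them, player $i$ compares an estimate of $u_i(a)$ with an estimate of $u_i(a^\circ)$.

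If no beeping player influences $i$, these two payoffs are always equal. The estimates then differ by at most $2\gamma$, and $i$ does not hear.

Suppose instead that a beeping player $l$ influences $i$. Two profiles that differ only in coordinate $l$ have different payoffs and the same image under $a\mapsto a^\circ$. One of them satisfies $|u_i(a)-u_i(a^\circ)|\ge\Delta>4\gamma$, so $i$ hears.

**STEP 3.** *After every late enough epoch $k$, we have $\|x_i-x_i^*\|_1=O(\gamma_k)$.*

By Step 2, a flood with source $l$ activates exactly the players that have $l$ as an ancestor. A flood without a source activates nobody. Player $i$ therefore decodes the exact message of each of its ancestors, and only zeros for every other name.

It follows that $\hat G$ has the format of $G^i$, with the inherited order. Probing and rounding each contribute an error of at most $\gamma$, so $\|\hat G-G^i\|_\infty\le2\gamma$. By Proposition 6, the new base is within $O(\gamma)$ of $f_i(G^i)$. By Proposition 4, this is $x_i^*$.

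**STEP 4.** *Conversion to rounds.*

Let round $t$ belong to epoch $k+1$, with $k$ large. The strategy $\sigma_i(t)$ is within $2\gamma_{k+1}$ of the base, so $\|\sigma(t)-x^*\|=O(\gamma_k)$ by Step 3.

Epoch $j$ lasts $O(j^4L_j)=O(j^52^{j(2N+1)})$ rounds. Summing over $j\le k+1$ gives $t=O(k^5\gamma_k^{-(2N+1)})$. Moreover $t\ge L_k\ge2^k$, so $k\le\log_2t$. Hence $\gamma_k^{2N+1}=O(\log^5(t)/t)$. ∎

## Appendix D. Proof of Theorem 8

**Idea of the proof.** Once the supports of an equilibrium are fixed, only unilateral deviations from them matter. With observed actions, these can be sampled directly. The players guess the supports and level only the relevant payoffs.

**Guesses.** A guess $H$ consists of nonempty sets $S_i\subseteq[K_i]$ and an integer $M\ge\max_i|S_i|$. Let $X_H$ be the set of profiles in which each $x_i$ has support $S_i$ and gives mass at least $1/M$ to every action of $S_i$.

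Let $u^H$ list the payoffs $u_i(a_i,a_{-i})$ with $K_i\ge2$ and $a_{-i}\in\prod_{l\neq i}S_l$. Whether a profile of $X_H$ is an equilibrium depends only on $u^H$. Let $Z_H$ be the set of such lists, with entries in $[0,1]$, that admit an equilibrium in $X_H$. Let $f_H$ select the lexicographically smallest one.

The set $Z_H$ is the projection of a compact set, and it contains the constant lists. By (F1), both $Z_H$ and $f_H$ are semialgebraic. So Lemma 5 and Proposition 6 apply to them.

Call $H$ **true** if $u^H\in Z_H$. A true guess exists by Nash's theorem. Fix a sequence in which every guess appears infinitely often.

**The rule.** The players hold a common guess $H$ and a common base $x\in X_H$. They start from the first guess, with the uniform profile on its supports. Put $K:=\max_iK_i$ and $\gamma:=2^{-k}$. Epoch $k$ has three stages.

1. For $3kK(2M)^{N-1}\gamma^{-3}$ rounds, each player plays $(1-\gamma)x_i+\gamma\,\mathrm{Unif}[K_i]$. Player $i$ estimates each of its entries $u_i(a)$ of $u^H$ by averaging $R_i(t)\mathbf 1\{A(t)=a\}/\mathbb P(A(t)=a\mid\mathcal F_t)$.
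2. The estimates are rounded to $k$ bits as in Algorithm 1, and announced one bit at a time. For $2k\gamma^{-2}$ rounds, the speaker plays $(1-\gamma)x_i+\gamma e_1$ to send $1$, or $(1-\gamma)x_i+\gamma e_2$ to send $0$. The others play their base. Everyone, the speaker included, decodes $1$ if the speaker's frequency of action $1$ exceeds $(1-\gamma)x_i(1)+\gamma/2$. Let $\hat u$ be the decoded list.
3. If $\mathrm{dist}(\hat u,Z_H)\le2\gamma$, set $x\leftarrow f_H(\mathrm{Lev}_{2\gamma}(\hat u))$. Otherwise move to the next guess, with the uniform profile on its supports.

All players decode from the same actions, so the guess and the base remain common.

**Analysis.** In stage 1, each relevant profile has probability at least $\gamma/(K(2M)^{N-1})$. By (3), each estimate is within $\gamma$ of its target except with probability $2e^{-k}$. By Hoeffding's inequality, each of the $O(k)$ bits is misread with probability at most $e^{-k}$. These bounds do not depend on the guess. By the Borel–Cantelli lemma, almost surely $\|\hat u-u^H\|_\infty\le2\gamma$ in every late enough epoch.

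From then on, a true guess is never abandoned. A false guess is abandoned at the latest when $4\gamma<\mathrm{dist}(u^H,Z_H)$, and this distance is positive because $Z_H$ is closed. The guess is therefore eventually constant and true.

For that guess, $x^*:=f_H(u^H)$ is an equilibrium. By Proposition 6, $\|\sigma(t)-x^*\|=O(2^{-k})$ during epoch $k+1$. Epoch $k$ eventually lasts $\Theta(k8^k)$ rounds, so $2^{-k}=O((\log(t)/t)^{1/3})$. ∎

## References

- Y. Babichenko (2012). Completely uncoupled dynamics and Nash equilibria. *Games and Economic Behavior*.
- V. Boone (2025). Asymptotically optimal regret in communicating Markov decision processes. arXiv preprint.
- E. Boursier and V. Perchet (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*.
- V. Bubelis (1979). On equilibria in finite games. *International Journal of Game Theory*.
- Y. Cai, H. Luo, C.-Y. Wei and W. Zheng (2023). Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*.
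- A. Cornejo and F. Kuhn (2010). Deploying wireless networks with beeps. *DISC*.
- C. Daskalakis, P. Goldberg and C. Papadimitriou (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*.
- L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- K. Etessami and M. Yannakakis (2010). On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet (2025). The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*.
- D. Foster and H. P. Young (2006). Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*.
- D. Freedman (1975). On tail probabilities for martingales. *Annals of Probability*.
- F. Germano and G. Lugosi (2007). Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*.
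- S. Hart and Y. Mansour (2010). How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*.
- S. Hart and A. Mas-Colell (2003). Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*.
- S. Hart and A. Mas-Colell (2006). Stochastic uncoupled dynamics and Nash equilibrium. *Games and Economic Behavior*.
- W. Kahan (1972). Conserving confluence curbs ill-condition. Technical report, University of California, Berkeley.
- S. Kakutani (1948). On equivalence of infinite product measures. *Annals of Mathematics*.
- L. Le Cam (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics*.
- B. Yongacoglu, G. Arslan, L. Pavel and S. Yüksel (2024). Paths to equilibrium in games. arXiv:2403.18079.
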